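# An Ekeland Variational Principle for Approximate Proper Solutions of Vector Equilibrium Problems under an Inexact Triangle Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove an Ekeland variational principle for approximate Henig proper solutions of a vector equilibrium problem on a complete metric space, with a normed final space. The bifunction vanishes on the diagonal and satisfies a lower semicontinuity condition, but it obeys the triangle inequality only up to an error $\omega(d(x,z),d(z,y))$, where $\omega$ is quasi-concave in each variable. We characterize the functions $\omega$ of this class for which the perturbation can be made small together with the precision of the solution. For them, we determine the best perturbation constant up to an absolute factor. For $\omega(s,t)=s^\alpha t^\beta$ with $\alpha,\beta\in[0,1]$, the condition is $\alpha+\beta>1$. The case $\omega=0$ contains the unconstrained principle of Hai, Huerga, Khanh and Novo. The results are applied to problems with a closed feasible set given by a cone constraint and to mixed vector variational inequalities.

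**Keywords** Ekeland variational principle · vector equilibrium problems · approximate proper solutions · triangle inequality · variational inequalities

**Mathematics Subject Classification (2020)** 90C33 · 90C29 · 49J53 · 58E30

## 1 Introduction

The Ekeland variational principle (EVP) [7] replaces an approximate minimizer of a function by a nearby exact minimizer of a slightly perturbed function. Oettli and Théra [14] stated it for bifunctions satisfying the triangle inequality $F(x,y)\le F(x,z)+F(z,y)$. Vector versions can be found in [3, 11].

Hai, Huerga, Khanh and Novo [12, Theorem 3] proved an EVP that respects proper efficiency. Starting from an approximate Henig proper solution in the sense of [15], it yields an exact Henig proper solution [9] of a perturbed problem. Their final space is finite dimensional, their ordering cone is polyhedral, and the triangle inequality is required on those triples in which both steps are descents.

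Later, Bao, Gutiérrez, Novo and Ródenas-Pedregosa [2] obtained vector principles under weaker assumptions by linear and nonlinear scalarization. Bao and Gutiérrez [1] treated cyclically antimonotone bifunctions, a class that Castellani and Giuli [5] had studied in the scalar case. As far as we know, the principles in this line rely on an exact triangle inequality, possibly conditional or scalarized, or on a minorant of the form $h(y)-h(x)$. Such hypotheses exclude cycles of strict descents, which occur even in linear variational inequalities (Example 2).

In this paper we allow an error $\omega(d(x,z),d(z,y))$ in the conditional triangle inequality of [12], where $\omega$ is quasi-concave in each variable. The relevant quantity is

$$\Lambda(r)=\inf\Big\{\sum_{j\ge0}\frac{\min\{\omega(r_j,r_{j+1}),\,\omega(r_{j+1},r_j)\}}{r_{j+1}}\ :\ r=r_0>r_1>\cdots,\ r_j\to0\Big\}.\tag{1}$$

Suppose that $\Lambda$ is finite and that $F$ vanishes on the diagonal and is suitably lower semicontinuous in its second variable. Theorem 2 then keeps the localization radius $\lambda$ and the descent constant $k_\lambda$ of [12], and gives a Henig proper solution for every perturbation constant greater than $k_\lambda+4\Lambda(\lambda)$. Theorem 4 shows that the factor $4$ cannot be replaced by a number below $1/6$. It also shows that, if $\Lambda$ is infinite, the perturbation cannot in general be made small, even on the real line. Theorem 3 allows errors that also depend on $\|F\|$, when the precision is small enough and the dilating cone contains the ordering cone with a uniform margin.

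The proofs use nested sections as in [6, 7], a summable sequence of perturbations in the spirit of [4], and the scalarization of [12]. The threshold $\alpha+\beta>1$ and the Dini integral of Lemma 1 are familiar from Young integration [16] and the sewing lemma [8], although neither result is used. Our counterexamples are modelled on the quasi-additive function $t\log|t|$ (see [13]) and on the lacunary series of Young's theory.

Section 2 fixes the framework, and Section 3 contains a scalar principle. The vector principles are proved in Section 4, and the optimality of the main one in Section 5. Section 6 gives applications, and Section 7 concludes.

## 2 Preliminaries

Let $(X,d)$ be a complete metric space, $Y$ a real normed space, $D\subset Y$ a convex cone containing $0$, and $y_0\in D\setminus\{0\}$. For a convex cone $P$, we write $v\le_P w$ if $w-v\in P$. Throughout, $F:X\times X\to Y$ satisfies $F(x,x)=0$ for all $x$, and

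$$F_c(x,y):=F(x,y)+c\,d(x,y)\,y_0 .$$

A point $x$ is an *efficient solution* for $F$ if $F(x,X)\cap(-D\setminus\{0\})=\emptyset$. A *dilating cone* is a closed convex cone $K\ne Y$ with $D\setminus\{0\}\subset\operatorname{int}K$.

**Definition 1** ([9, 12, 15]) We write $x\in\mathrm{He}(F,X,D)$ if $F(x,X)\cap(-\operatorname{int}K)=\emptyset$ for some dilating cone $K$. Given $\emptyset\neq C\subset Y$ and $\varepsilon>0$, we write $x_0\in\mathrm{He}(F,X,C,\varepsilon)$ if some dilating cone $K$ satisfies

$$C\cap(-\operatorname{int}K)=\emptyset,\qquad F(x_0,X)\cap(-\varepsilon C-\operatorname{int}K)=\emptyset .$$

In this case we say that $K$ *certifies* $x_0$.

For a dilating cone $K$, let $\varphi(v):=\inf\{t\in\mathbb R: v\in ty_0-K\}$. This functional is finite, continuous, sublinear and $K$-monotone. Moreover,

$$\varphi(v+ty_0)=\varphi(v)+t,\qquad\{\varphi\le0\}=-K,\qquad\{\varphi<0\}=-\operatorname{int}K$$

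(see [10, Section 2.3]). Put $\tau:=\inf_C\varphi$. If $K$ certifies $x_0$, then $\tau\ge0$ and $0\le\varphi(F(x_0,x)+\varepsilon c)\le\varphi(F(x_0,x))+\varepsilon\varphi(c)$ for all $c\in C$. Hence

$$\varphi(F(x_0,x))\ge-\varepsilon\tau\quad\forall x\in X.\tag{2}$$

If $\tau=0$, then $x_0\in\mathrm{He}(F,X,D)$ already, so only the case $\tau>0$ is of interest.

**Definition 2** A *modulus* is a function $\omega:\mathbb R_+^2\to\mathbb R_+$ that vanishes on the axes and satisfies

$$\omega(as,bt)\le\max\{1,a\}\max\{1,b\}\,\omega(s,t)\quad\forall a,b,s,t>0.\tag{3}$$

It is *admissible* if $\Lambda(r)<\infty$ for some $r>0$, where $\Lambda$ is given by (1).

Condition (3) is what we call quasi-concavity in each variable: $\omega$ is nondecreasing in each variable, $\omega(s,t)/s$ is nonincreasing in $s$, and $\omega(s,t)/t$ is nonincreasing in $t$. We put

$$\hat\omega(s,t):=\min\{\omega(s,t),\omega(t,s)\},\qquad\sigma(s,t):=\hat\omega(s,t)/t\quad(s\ge t>0).$$

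Then $\hat\omega$ is a modulus, and $\sigma$ is nondecreasing in $s$ and nonincreasing in $t$. A *chain* is a strictly decreasing sequence $(r_j)$ of positive numbers, and its *cost* is $\sum_j\sigma(r_j,r_{j+1})$.

**Lemma 1** *Let $\omega$ be a modulus and $0<r'<r$.*

*(a) $\Lambda(r')\le\Lambda(r)\le(r/r')\Lambda(r')$. If $\omega$ is admissible, then $\Lambda$ is finite and continuous, and $\Lambda(0+)=0$.*

*(b) $\omega(r,r)/r\le\Lambda(r)\le4\int_0^r\omega(t,t)\,t^{-2}\,dt$.*

*Proof* (a) In a chain starting at $r$, replace all terms that are at least $r'$ by the single term $r'$. This does not increase the cost. In a chain starting at $r'$, replace the first term by $r$. This multiplies the cost by at most $r/r'$. Finally, the tails of a convergent series tend to $0$.

(b) The lower bound follows from $\sigma(r,r_1)\ge\sigma(r,r)$. For $r_j=2^{-j}r$, condition (3) gives

$$\sigma(r_j,r_{j+1})\le\frac{2\omega(r_j,r_j)}{r_j}\le4\int_{r_{j+1}}^{r_j}\frac{\omega(t,t)}{t^2}\,dt.\qquad\square$$

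**Example 1** (a) Let $\omega(s,t)=Ls^\alpha t^\beta$ with $L>0$ and $\alpha,\beta\in[0,1]$. By Lemma 1, $\omega$ is admissible if and only if $\alpha+\beta>1$. In that case $\Lambda(r)\le4Lr^{\alpha+\beta-1}/(\alpha+\beta-1)$.

(b) Let $\ell:\mathbb R_+\to\mathbb R_+$ be concave and nondecreasing, with $\ell(0+)=0$. For both $\omega(s,t)=\ell(s)t$ and $\omega(s,t)=s\ell(t)$ we have $\sigma(s,t)=\ell(s)$. Rapidly decreasing chains give $\Lambda=\ell$, so these moduli are always admissible.

(c) With the same $\ell$, let $\omega(s,t)=\sqrt{st\,\ell(s)\ell(t)}$. For $t\le u\le s$ we have $\ell(u)^2\le\ell(s)\ell(t)u/t$, whence $\int_t^s\ell(u)u^{-1}du\le2\sigma(s,t)$. Together with Lemma 1(b), this shows that $\omega$ is admissible if and only if $\int_0^1\ell(u)u^{-1}du<\infty$.

The moduli in (b) and (c) agree on the diagonal. Thus no condition on $\omega(t,t)$ alone characterizes admissibility.

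Our hypothesis on the bifunction is the following.

$(\mathscr A_K^\omega)$ If $F(x,z)\in-\operatorname{int}K$ and $F(z,y)\in-\operatorname{int}K$, then

$$F(x,y)\le_K F(x,z)+F(z,y)+\omega\big(d(x,z),d(z,y)\big)\,y_0 .$$

Hypothesis $(\mathscr A_K)$ of [12] implies $(\mathscr A^0_K)$.

**Example 2** On the closed unit disc of $\mathbb R^2$, let $F(x,y)=B(x,y)y_0$, where $B(x,y)=x_2y_1-x_1y_2$. Since $B(x,y)-B(x,z)-B(z,y)=B(x-z,y-z)$, hypothesis $(\mathscr A_K^\omega)$ holds with $\omega(s,t)=st$. However, $B$ is negative along the counterclockwise cycle of vertices of any equilateral triangle centred at $0$. Hence $F$ does not satisfy $(\mathscr A_K^0)$, and $B$ has no minorant of the form $h(y)-h(x)$.

**Definition 3** $F$ is *$K$-lower semicontinuous along descents* if

$$\varphi(F(x,z))\le\limsup_m\varphi(F(x,z_m))$$

whenever $z_m\to z$, $F(x,z_m)\in-\operatorname{int}K$ for all $m$, and $F(z_i,z_m)\in-\operatorname{int}K$ for all $i<m$.

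Recall that $f:X\to Y$ is *$D$-lower semicontinuous* if, for each $z$ and each neighbourhood $V$ of $0$, one has $f(z')\in f(z)+V+D$ for all $z'$ near $z$. The composition of such a map with a continuous $D$-monotone functional is lower semicontinuous. So Definition 3 is satisfied if every $F(x,\cdot)$ is $D$-lower semicontinuous.

## 3 A scalar principle under an inexact triangle inequality

In this section, $(Z,d)$ is a metric space, $\omega$ is a modulus and $\Delta>0$. The functions $\Psi,\varrho:Z\times Z\to\mathbb R$ vanish on the diagonal, and $\varrho\ge d$. No triangle inequality is assumed for $\varrho$. For $\theta\in[0,\Delta]$, define

$$\Psi_\theta:=\Psi+\theta\varrho,\qquad S_\theta(x):=\{y\in Z:\Psi_\theta(x,y)\le0\},$$

$$e_\theta(x):=\sup_{y\in S_\theta(x)}\big(-\Psi_\theta(x,y)\big),\qquad R_\theta(x):=\sup_{y\in S_\theta(x)}\varrho(x,y).$$

Note that $x\in S_\theta(x)$, and that $S_\theta(x)$, $e_\theta(x)$ and $R_\theta(x)$ are nonincreasing in $\theta$. Also, for $b>0$ with $\theta+b\le\Delta$,

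$$e_\theta(x)\le bu\ \Longrightarrow\ R_{\theta+b}(x)\le u.\tag{4}$$

We assume that the following two conditions hold for all $\theta\in[0,\Delta]$.

(T) If $x\ne z$, $z\ne y$, $\Psi(x,z)\le0$ and $\Psi(z,y)\le0$, then

$$\Psi_\theta(x,y)\le\Psi_\theta(x,z)+\Psi_\theta(z,y)+\omega\big(\varrho(x,z),\varrho(z,y)\big).$$

(L) Every Cauchy sequence $(z_m)$ of distinct points with $\Psi(z_i,z_m)\le0$ for all $i<m$ converges. Its limit belongs to $S_\theta(x)$ whenever $z_m\in S_\theta(x)\setminus\{x\}$ for all $m$.

The first lemma describes a single move. The constant part of the error is covered by the descent achieved, and the linear part by an increase of $\theta$.

**Lemma 2** *Let $\theta,p,q\ge0$ with $\theta+q\le\Delta$. Suppose that $z\ne x$, $\Psi_\theta(x,z)\le-p$, and $\omega(\varrho(x,z),t)\le p+qt$ for all $t\ge0$. Then*

$$S_{\theta+q}(z)\subset S_\theta(x),\qquad e_{\theta+q}(z)\le e_\theta(x)+\Psi_\theta(x,z)+p .$$

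*Proof* Let $y\in S_{\theta+q}(z)$. Then

$$\Psi_\theta(x,y)\le\Psi_\theta(x,z)+p+\Psi_{\theta+q}(z,y).$$

This follows from (T) if $y\neq z$, and it is obvious if $y=z$. The right-hand side is nonpositive, which gives the inclusion. Rearranging and taking the supremum over $y$ gives the estimate. $\square$

The next lemma reduces the radius of a section. Its two cases correspond to the two terms of the minimum in (1).

**Lemma 3** *Let $0<r'<r$, $b>\sigma(r,r')$, $\theta\ge0$ and $\theta+4b\le\Delta$. If $e_\theta(x)<\infty$ and $R_\theta(x)\le r$, then there is $z\in Z$ such that*

$$S_{\theta+4b}(z)\subset S_\theta(x),\qquad e_{\theta+4b}(z)<\infty,\qquad R_{\theta+4b}(z)\le r'.$$

*Proof* We first show that, if $u>0$ and $p:=\omega(r,u)<bu$, then some $w\in Z$ satisfies

$$S_{\theta+b}(w)\subset S_\theta(x),\qquad e_{\theta+b}(w)\le bu.\tag{5}$$

If $e_\theta(x)\le bu$, take $w=x$. Otherwise, choose $w$ with $\Psi_\theta(x,w)<-e_\theta(x)+bu-p$. Then $\Psi_\theta(x,w)<-p$, so $w\ne x$ and $\varrho(x,w)\le r$. By (3),

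$$\omega(\varrho(x,w),t)\le p\max\{1,t/u\}\le p+bt .$$

Lemma 2 with $q=b$ gives (5).

Since $b>\sigma(r,r')$, one of the following cases occurs.

*Case 1: $\omega(r,r')<br'$.* Apply (5) with $u=r'$. By (4), $R_{\theta+2b}(w)\le r'$, so $z=w$ has the required properties.

*Case 2: $\omega(r',r)<br'$.* By (3), $\omega(r,r)<br$ and

$$\omega(s,t)\le bs+\frac{bs}{r}\,t\qquad\forall s\ge r',\ t\ge0.\tag{6}$$

We construct points $z_i$ and numbers $L_i\in[0,r]$ such that, with $\theta_i:=\theta+b+bL_i/r$,

$$S_{\theta_i}(z_i)\subset S_\theta(x),\qquad e_{\theta_i}(z_i)\le b(r-L_i).\tag{7}$$

To start, let $L_0=0$ and let $z_0$ be given by (5) with $u=r$.

Suppose that (7) holds for $i$, and note that $\theta_i+2b\le\theta+4b$. If $R_{\theta_i+2b}(z_i)\le r'$, we stop and take $z=z_i$. Otherwise there is $z_{i+1}\in S_{\theta_i+2b}(z_i)$ with $s:=\varrho(z_i,z_{i+1})>r'$. Then

$$\Psi_{\theta_i}(z_i,z_{i+1})\le-2bs .$$

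By (7), $2s\le r-L_i$, so $L_{i+1}:=L_i+s\le r$. In view of (6), Lemma 2 applies with $p=bs$ and $q=bs/r$, and it gives (7) for $i+1$. Since $ir'\le L_i\le r$, the construction stops after finitely many steps. $\square$

**Theorem 1** *Assume (T) and (L). Let $x_0\in Z$ and $r>0$ satisfy $e_0(x_0)<\infty$, $R_0(x_0)\le r$ and $4\Lambda(r)<\Delta$. Then there is $\bar x\in S_0(x_0)$ such that $\Psi_\Delta(\bar x,y)>0$ for all $y\ne\bar x$.*

*Proof* Choose a chain $r=r_0>r_1>\cdots$ tending to $0$ and numbers $b_j>\sigma(r_j,r_{j+1})$ with $4\sum_jb_j\le\Delta$. Put $\theta_j:=4\sum_{i<j}b_i$. Starting from $x_0$, Lemma 3 yields points $x_j$ such that the sets $S^j:=S_{\theta_j}(x_j)$ decrease and $R_{\theta_j}(x_j)\le r_j$.

For $m\ge j$ we have $x_m\in S^j$. Hence $(x_j)$ is a Cauchy sequence and $\Psi(x_j,x_m)\le0$. If some point occurs infinitely often in $(x_j)$, it belongs to every $S^j$. Otherwise, we apply (L) to the tails of a subsequence of distinct points. In both cases we obtain $\bar x\in\bigcap_jS^j$.

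Suppose that $y\ne\bar x$ and $\Psi_\Delta(\bar x,y)\le0$, and put $t:=\varrho(\bar x,y)>0$. For every $j$ with $r_j\le t$, condition (3) gives $\omega(r_j,t)\le t\,\sigma(r_j,r_j)\le b_jt$. If $x_j\neq\bar x$, then (T) yields

$$\Psi_{\theta_j}(x_j,y)\le\Psi_{\theta_j}(x_j,\bar x)+\Psi_{\theta_j}(\bar x,y)+b_jt\le\Psi_\Delta(\bar x,y)\le0,$$

so $y\in S^j$. If $x_j=\bar x$, then $y\in S^j$ because $\theta_j\le\Delta$. Therefore $d(\bar x,y)\le2r_j$ for all large $j$, which is a contradiction. $\square$

## 4 EVPs for approximate proper solutions

We now state the main result. A function $h:X\to\mathbb R$ is called *strictly-decreasingly lower semicontinuous* if $h(z)\le h(z_m)$ for all $m$ whenever $z_m\to z$ and $(h(z_m))$ is strictly decreasing.

**Theorem 2** *Let $K$ certify $x_0\in\mathrm{He}(F,X,C,\varepsilon)$, with $\tau>0$, and put $k_\lambda:=\varepsilon\tau/\lambda$. Suppose that $F$ is $K$-lower semicontinuous along descents and satisfies $(\mathscr A_K^\omega)$ for an admissible modulus $\omega$. Then, for every $\lambda>0$ and every $\delta>4\Lambda(\lambda)$, there is $x_\lambda\in X$ such that*

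*(i) $d(x_0,x_\lambda)\le\lambda$;*

*(ii) $\varphi(F(x_0,x_\lambda))\le-k_\lambda d(x_0,x_\lambda)$;*

*(iii) $\varphi(F(x_\lambda,x))+(k_\lambda+\delta)\,d(x_\lambda,x)>0$ for all $x\ne x_\lambda$.*

*In particular, $x_\lambda\in\mathrm{He}(F_{k_\lambda+\delta},X,D)$.*

*If $\omega=0$, the semicontinuity hypothesis can be replaced by the strict-decreasing lower semicontinuity of $h:=\varphi(F(x_0,\cdot))$. Under this hypothesis one can take $\delta=0$ and obtain in addition*

*(iv) $h(x_\lambda)<h(x)+k_\lambda d(x_\lambda,x)$ for all $x\ne x_\lambda$.*

*Proof* Write $k=k_\lambda$. We apply Theorem 1 with

$$Z=X,\qquad\Psi=\varphi\circ F+kd,\qquad\varrho=d,\qquad\Delta=\delta .$$

If $x\neq z$ and $\Psi(x,z)\le0$, then $F(x,z)\in-\operatorname{int}K$. Hence (T) follows by applying $\varphi$ to $(\mathscr A_K^\omega)$ and adding $k+\theta$ times the triangle inequality for $d$. For the same reason, (L) follows from the completeness of $X$ and Definition 3. By (2), $e_0(x_0)\le\varepsilon\tau$ and $R_0(x_0)\le\lambda$. The point given by Theorem 1 satisfies (i)–(iii). By (iii), $F_{k+\delta}(x_\lambda,X)$ does not meet $-\operatorname{int}K$.

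Now let $\omega=0$ and let $h$ be strictly-decreasingly lower semicontinuous. This time we take

$$Z=\{x:h(x)+kd(x_0,x)\le0\},\quad\Psi(x,y)=h(y)-h(x)+\tfrac k2d(x,y),\quad\varrho=d,\quad\Delta=\tfrac k2 .$$

Condition (T) holds with the zero modulus. Along a sequence $(z_m)$ as in (L), $h$ is strictly decreasing, so its limit $z\in X$ satisfies $h(z)\le h(z_m)$ for all $m$. Thus $z$ belongs to $Z$ and to every $S_\theta(x)$ containing the sequence, and (L) holds. By (2), $e_0(x_0)\le\varepsilon\tau$, and $Z$ lies in the closed ball of centre $x_0$ and radius $\lambda$.

Theorem 1 gives $x_\lambda\in Z$ satisfying (i), (ii), and the inequality in (iv) for $x\in Z\setminus\{x_\lambda\}$. For $x\notin Z$,

$$h(x)+kd(x_\lambda,x)\ge h(x)+kd(x_0,x)-kd(x_0,x_\lambda)>-kd(x_0,x_\lambda)\ge h(x_\lambda).$$

This proves (iv). Finally, (iii) is obvious when $\varphi(F(x_\lambda,x))\ge0$. Otherwise $\varphi(F(x_\lambda,x))\ge h(x)-h(x_\lambda)$, trivially if $x_\lambda=x_0$, and by (ii) and $(\mathscr A_K^0)$ if $x_\lambda\neq x_0$. So (iii) follows from (iv). $\square$

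**Remark 1** (a) In the setting of [12, Theorem 3], $K$ is the polyhedral cone $D_{\bar\rho}$ and $\varphi(v)=\max_i(\alpha_i\cdot v)/(\alpha_i\cdot y_0)$. The assumptions made there imply that $\tau>0$ and that $h$ is strictly-decreasingly lower semicontinuous. The last part of Theorem 2 therefore gives all the conclusions of that theorem. We claim no novelty for the case $\omega=0$; see also [2].

(b) If $\omega(s,t)\le\ell(s)t$ and $h$ is lower semicontinuous, one application of the classical EVP to $h$ gives (i)–(iii) with $\delta=\ell(\lambda)$. That argument breaks down when $\omega(s,t)/t$ is unbounded as $t\to0$, for instance for $s^\alpha t^\beta$ with $\beta<1$. This is why the base point is changed repeatedly in Section 3.

Properness allows us to weaken the hypothesis on the error further, by using the room between $D$ and $K$. For $\mu\ge0$, let

$$\varphi_\mu:=\varphi+\mu\|\cdot\|,\qquad K_\mu:=\{v:\varphi_\mu(-v)\le0\}.$$

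If $Y$ is finite dimensional and $D$ is closed, then $D\subset K_{\mu_0}$ for some $\mu_0>0$, because $\varphi(-\cdot)$ is negative on the compact set of unit vectors of $D$. Whenever this inclusion holds and $0<\mu<\mu_0$, the cone $K_\mu$ is dilating. Moreover $\mu\|y_0\|<1$, since $y_0\in K_{\mu_0}$.

**Theorem 3** *Let $K$ certify $x_0\in\mathrm{He}(F,X,C,\varepsilon)$, with $\tau>0$. Let $D\subset K_{\mu_0}$, $0<\mu<\mu_0$ and $\varrho:=d+\|F\|$. Suppose that every $F(x,\cdot)$ is $D$-lower semicontinuous, and that for some modulus $\omega$*

$$F(x,y)\le_{K_\mu}F(x,z)+F(z,y)+\omega\big(\varrho(x,z),\varrho(z,y)\big)y_0\tag{8}$$

*whenever $F(x,z),F(z,y)\in-\operatorname{int}K$. If $16\Lambda(2\varepsilon\tau/\mu)<\mu$, then for every $\lambda>0$ there is $x_\lambda$ satisfying (i) and (ii) of Theorem 2 and*

$$F_c(x_\lambda,x)\notin-K_\mu\quad\forall x\ne x_\lambda,\qquad\text{where } c:=\frac{k_\lambda+\mu}{1-\mu\|y_0\|}.$$

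*In particular, $x_\lambda\in\mathrm{He}(F_c,X,D)$.*

*Proof* Take $Z=X$, $\Psi=\varphi\circ F+k_\lambda d+\frac\mu2\varrho$ and $\Delta=\mu/2$. Then

$$\Psi_\theta=\varphi_\nu\circ F+(k_\lambda+\nu)d,\qquad\text{where }\nu=\mu/2+\theta\le\mu .$$

The functional $\varphi_\nu$ is continuous, sublinear and nonpositive on $-K_\mu$. Hence it is $K_\mu$-monotone, and therefore $D$-monotone. Since $\varphi_\nu(y_0)\le2$, inequality (8) gives (T) with the modulus $2\omega$. The sets $S_\theta(x)$ are closed, so (L) holds. By (2), $e_0(x_0)\le\varepsilon\tau$ and $R_0(x_0)\le2\varepsilon\tau/\mu$.

As $8\Lambda(2\varepsilon\tau/\mu)<\Delta$, Theorem 1 provides $x_\lambda\in S_0(x_0)$ with

$$\varphi_\mu(F(x_\lambda,x))>-(k_\lambda+\mu)\,d(x_\lambda,x)\quad\forall x\neq x_\lambda .$$

The inclusion $x_\lambda\in S_0(x_0)$ gives (ii), and (ii) together with (2) gives (i). If $F_c(x_\lambda,x)\in-K_\mu$ for some $x\neq x_\lambda$, then

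$$\varphi_\mu(F(x_\lambda,x))\le c\,d(x_\lambda,x)\,\varphi_\mu(-y_0)=-(k_\lambda+\mu)\,d(x_\lambda,x),$$

which is a contradiction. $\square$

For a fixed $\mu$ and an admissible modulus, the condition on $\Lambda$ in Theorem 3 holds as soon as $\varepsilon\tau$ is small. No such result holds for solutions that are only approximately efficient.

**Example 3** Let $X=\mathbb R$, $Y=\mathbb R^2$ with the Euclidean norm, $D=\mathbb R^2_+$, $y_0=(1,1)$, $0<\varepsilon\le1$, $M>0$ and

$$F(x,y)=-\big(\varepsilon\sin M(y-x),\ M(y-x)\big).$$

Since $|\sin(s+t)-\sin s-\sin t|\le|st|$, inequality (8) holds for all triples, with the order $\le_D$ and $\omega(s,t)=st$. Also, $F(0,x)+2\varepsilon y_0\notin-D$ for all $x$. Yet $F_c$ has no efficient solution if $c<\varepsilon M$, because $F_c(x,y)\in-\operatorname{int}D$ for $y$ slightly greater than $x$. Here $M$ is arbitrary.

## 5 Optimality of the condition on the modulus

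For $r,t>0$, let $\kappa_r(t)$ be the infimum of the costs of the finite chains $r=r_0>\cdots>r_n$ with $n\ge0$ and $r_n\le t$. The function $\kappa_r$ is nonincreasing and vanishes on $[r,\infty)$. Appending $t$ to a chain when necessary, we get

$$0\le\kappa_r(t)-\kappa_r(s)\le\sigma(s,t)\qquad(0<t\le s).\tag{9}$$

Put $m(r):=\kappa_r(0+)$. As in Lemma 1(a), $m$ is nondecreasing.

**Lemma 4** *If $\omega$ is admissible, then $m=\Lambda$. Otherwise, $\inf_{r>0}m(r)>0$.*

*Proof* Truncation and concatenation of chains give $\kappa_r(t)\le\Lambda(r)\le\kappa_r(t)+\Lambda(t)$. In the admissible case, let $t\to0$.

Suppose that $\inf m=0$. Choose $s_n\downarrow0$ with $m(s_n)<2^{-n}$. From any point of $(0,s_n]$, there is a finite chain of cost less than $2^{-n}$ that ends in $(0,s_{n+1}]$. Concatenating such chains gives an infinite chain of finite cost tending to $0$. So $\omega$ is admissible. $\square$

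**Lemma 5** *If $m(r)<\infty$, there is an odd continuous function $\gamma:\mathbb R\to\mathbb R$ such that*

*(a) $0\le\gamma(t)\le\frac14m(r)\max\{r-t,0\}$ for $t>0$;*

*(b) $\lim_{t\downarrow0}\gamma(t)/t\ge m(r)/6$;*

*(c) $|\gamma(s+t)-\gamma(s)-\gamma(t)|\le\omega(|s|,|t|)$ for all $s,t\in\mathbb R$.*

*Proof* Write $\kappa=\kappa_r$. For $t>0$, put

$$\eta(t):=\int_t^{2t}\kappa(u)\frac{du}u=\int_1^2\kappa(tv)\frac{dv}v,\qquad\gamma(t):=\frac{t\,\eta(t)}4,$$

and extend $\gamma$ to an odd function. The function $\eta$ is continuous and nonincreasing, and $\eta(0+)=m(r)\ln2$. This gives the continuity of $\gamma$ and (b). Part (a) holds because $\kappa\le m(r)$ and $\kappa=0$ on $[r,\infty)$.

Let $0<t\le s$. Then

$$4\big(\gamma(s)+\gamma(t)-\gamma(s+t)\big)=t\big(\eta(t)-\eta(s+t)\big)+s\big(\eta(s)-\eta(s+t)\big)\ge0 .$$

By (9) and (3),

$$\eta(t)-\eta(s+t)\le\int_1^2\frac{\hat\omega(2sv,tv)}{tv^2}\,dv\le\frac{2\hat\omega(s,t)}t$$

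and

$$\eta(s)-\eta(s+t)=\int_s^{s+t}\big(\kappa(u)-\kappa(2u)\big)\frac{du}u\le\int_s^{s+t}\frac{\hat\omega(2u,u)}{u^2}\,du\le\frac{2\hat\omega(s,t)}s .$$

Since $\hat\omega$ is symmetric, $|\gamma(s+t)-\gamma(s)-\gamma(t)|\le\hat\omega(s,t)$ for all $s,t\ge0$. For $s\ge u\ge0$ it follows that

$$|\gamma(s-u)-\gamma(s)-\gamma(-u)|\le\hat\omega(s-u,u)\le\hat\omega(s,u).$$

The remaining cases of (c) follow by oddness and symmetry. $\square$

Fix a dilating cone $K$, a modulus $\omega$, numbers $\varepsilon,\lambda>0$, and $C=\{y_0\}$, so that $\tau=1$. We call a number $c$ *insufficient* if there are a closed interval $X\ni0$ and a continuous bifunction $F$ on $X$ with the following properties:

- $F$ vanishes on the diagonal and satisfies $(\mathscr A_K^\omega)$;
- $K$ certifies $0\in\mathrm{He}(F,X,C,\varepsilon)$;
- no point of $X\cap[-\lambda,\lambda]$ is an efficient solution for $F_c$.

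**Theorem 4** *(a) If $\omega$ is not admissible, there is $c_\omega>0$, independent of $\varepsilon$ and $\lambda$, such that every $c<c_\omega$ is insufficient.*

*(b) If $\omega$ is admissible and $\lambda\Lambda(\lambda)<4\varepsilon$, then every $c<\varepsilon/\lambda+\Lambda(\lambda)/6$ is insufficient.*

*(c) If $\omega$ is admissible and $r>0$ satisfies $r\Lambda(r)\le4\varepsilon$, then every $c<\Lambda(r)/6$ is insufficient.*

*Proof* For $a\ge0$ and $\gamma$ as in Lemma 5, let

$$F(x,y):=-\big(a(y-x)+\gamma(y-x)\big)y_0 .$$

By Lemma 5(c), $F$ satisfies $(\mathscr A_K^\omega)$. The cone $K$ certifies $0$ provided that $at+\gamma(t)\le\varepsilon$ on $X$. If $c<a+m(r)/6$, Lemma 5(b) shows that $F_c(x,y)$ is a negative multiple of $y_0$ for $y$ slightly greater than $x$. Thus only a right endpoint of $X$ can be efficient for $F_c$. It remains to choose $X$, $a$ and $r$.

(a) Replace $\omega$ by the smaller modulus $\min\{\omega(s,t),s,t\}$. This replaces $\sigma$ by $\min\{\sigma,1\}$, so the new modulus is not admissible either. It satisfies $m\le1$ by (9). Take $X=\mathbb R$, $a=0$ and $r=4\varepsilon$. Then $|\gamma|\le\varepsilon$, and by Lemma 4 we can take $c_\omega=\frac16\inf m$.

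(b) Take $r=\lambda$, $X=[0,\lambda']$ and $a=\varepsilon/\lambda'$. Here $\lambda'>\lambda$ is so close to $\lambda$ that $a\ge\Lambda(\lambda)/4$ and $c<a+\Lambda(\lambda)/6$. By Lemmas 4 and 5(a), $at+\gamma(t)\le a\max\{\lambda,t\}\le\varepsilon$ on $X$.

(c) Take $X=\mathbb R$ and $a=0$. Then $|\gamma|\le r\Lambda(r)/4\le\varepsilon$. $\square$

**Remark 2** Let $\omega$ be admissible and $\tau=1$. Let $c^*$ be the infimum of the constants $c$ for which the general hypotheses of Theorem 2 guarantee a point of $\mathrm{He}(F_c,X,D)$ satisfying (i) and (ii). If $\lambda\Lambda(\lambda)<4\varepsilon$, then

$$\frac\varepsilon\lambda+\frac{\Lambda(\lambda)}6\le c^*\le\frac\varepsilon\lambda+4\Lambda(\lambda).$$

Otherwise there is $r\le\lambda$ with $r\Lambda(r)=4\varepsilon$. Theorem 2 with radius $r$ and Theorem 4(c) then give $\frac16\Lambda(r)\le c^*\le\frac{17}4\Lambda(r)$.

## 6 Applications to cone-constrained problems and variational inequalities

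Let $Q\ne W$ be a closed convex cone in a normed space $W$, let $z_0\in\operatorname{int}Q$, and let $\varphi_Q$ be the functional associated with $Q$ and $z_0$ as in Section 2. Given $g:X\to W$, put $S:=\{x:g(x)\in-Q\}$.

**Corollary 1** *Suppose that $S$ is closed and that the general hypotheses of Theorem 2 hold with $S$ in place of $X$. Then, for $\lambda>0$ and $\delta>4\Lambda(\lambda)$, there is $x_\lambda\in\mathrm{He}(F_{k_\lambda+\delta},S,D)$ satisfying (i), (ii) and*

$$\max\big\{\varphi(F(x_\lambda,x)),\ \varphi_Q(g(x)-g(x_\lambda))\big\}+(k_\lambda+\delta)d(x_\lambda,x)>0\quad\forall x\in X\setminus\{x_\lambda\}.$$

*Proof* Apply Theorem 2 on $S$. For $x\in S$ the inequality follows from (iii). For $x\notin S$ we have $\varphi_Q(g(x)-g(x_\lambda))\ge\varphi_Q(g(x))>0$. $\square$

**Remark 3** The closedness of $S$ cannot be replaced by the quasi lower semicontinuity from above of $g$ that is assumed in [12, Theorem 4]. Take $X=[0,1]$, $D=Q=\mathbb R_+$, $y_0=z_0=1$, $C=\{1\}$, $F(x,y)=y-x$, $x_0=1$, $\varepsilon=1$ and $\lambda=2$. Let $g(0)=1$ and $g=-2$ on $(0,1]$.

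As $g$ takes only two values, it has that semicontinuity property vacuously. But $S=(0,1]$, and $F_c$ has no efficient solution on $S$ for $c<1$. In this example, assertion (iii) of [12, Theorem 4] fails for every $x_\lambda\in S$, as one sees by taking $x=x_\lambda/2$.

We turn to variational inequalities. Let $E$ be a normed space, $f:X\to Y$, $P:X\to E$ and $T:X\to\mathscr L(E,Y)$. Consider

$$F(x,y)=f(y)-f(x)+T(x)\big(P(y)-P(x)\big).\tag{10}$$

When $X\subset E$ and $P$ is the inclusion, this is a mixed vector variational inequality. In [12, Theorem 6] the linear map is fixed at the initial point, whereas the next result evaluates it at $x_\lambda$.

**Corollary 2** *Let $F$ be given by (10), with $f$ being $D$-lower semicontinuous. Let $K$ certify $x_0\in\mathrm{He}(F,X,C,\varepsilon)$, with $\tau>0$, and put $N:=\sup_{\|v\|\le1}\varphi(v)$. Then conclusions (i)–(iii) of Theorem 2 hold in each of the following cases.*

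*(a) One of the maps $T,P$ is $L$-Lipschitz, the other has a concave nondecreasing modulus of continuity $\ell$ with $\ell(0+)=0$, and $\delta>4NL\,\ell(\lambda)$.*

*(b) $T$ is $\alpha$-Hölder and $P$ is $\beta$-Hölder, with constants $L_1,L_2$ and exponents $\alpha,\beta\in(0,1]$ satisfying $\alpha+\beta>1$, and*

$$\delta>\frac{16NL_1L_2}{\alpha+\beta-1}\,\lambda^{\alpha+\beta-1}.$$

*Proof* Every $F(x,\cdot)$ is $D$-lower semicontinuous, and

$$F(x,y)-F(x,z)-F(z,y)=\big(T(x)-T(z)\big)\big(P(y)-P(z)\big).$$

Since $v\le_KN\|v\|y_0$ for all $v\in Y$, hypothesis $(\mathscr A_K^\omega)$ holds with $\omega$ equal to $N$ times the product of the two moduli of continuity. Now use Example 1 and Theorem 2. $\square$

In case (b), with the other data fixed, the choice $\lambda=\varepsilon^{1/(\alpha+\beta)}$ gives a perturbation constant of order $\varepsilon^{1-1/(\alpha+\beta)}$. The restriction on the exponents is needed even within the class (10).

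**Example 4** Let $X=Y=\mathbb R$, $D=\mathbb R_+$, $y_0=1$, $f=0$, $0<\alpha<1$ and $\beta=1-\alpha$. Let $E$ be the space $\ell^2(\mathbb C)$, regarded as a real Hilbert space and identified with its dual. For $n\in\mathbb N$, put

$$T(x)=\big(-i\,2^{-j\alpha}e^{i2^jx}\big)_{j\ge n},\qquad P(x)=\big(2^{-j\beta}e^{i2^jx}\big)_{j\ge n}.$$

The estimate $|e^{i2^jx}-e^{i2^jy}|\le\min\{2,2^j|x-y|\}$ shows that $T$ is $\alpha$-Hölder and $P$ is $\beta$-Hölder, uniformly in $n$. Moreover,

$$F(x,y)=-\sum_{j\ge n}2^{-j}\sin\big(2^j(y-x)\big),$$

so every point belongs to $\mathrm{He}(F,X,\{1\},2^{1-n})$. For $t=\pi2^{-l}$ with $l>n$, the terms with $j\ge l$ vanish and

$$F(x,x+t)\le-\tfrac2\pi(l-n)\,t .$$

Hence $F_c$ has no efficient solution for any $c$.

## 7 Conclusions

For bifunctions that vanish on the diagonal and are lower semicontinuous along descents, the EVP for approximate Henig proper solutions survives an error in the triangle inequality. Among errors given by a separately quasi-concave modulus of the two distances, those that allow arbitrarily small perturbations are exactly the ones for which the quantity (1) is finite. The same quantity gives the best perturbation constant up to an absolute factor.

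We have not determined the best numerical factor, which lies between $1/6$ and $4$. Nor have we treated errors that are not separately quasi-concave.
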